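# Inverse shape optimization problems with a single stationary shape

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the ratio $\mathcal J_\alpha=P^\alpha/V$ for smooth bounded open subsets of $\mathbb R^n$, $n\ge2$. The perimeter $P$ and the volume $V$ are measured with the same smooth positive weight, whose radial logarithmic derivative tends to infinity. We ask which shapes can be made the only stationary point of this functional when the competitors have arbitrary position and topology. We first find topological obstructions, for $\alpha=1$ and $n\le7$. Then we solve the inverse problem for every smooth target diffeomorphic to a ball, in every dimension, for $\alpha=1$ and for each $\alpha>1$ sufficiently close to $1$. No convexity or symmetry of the target is assumed. For $\alpha=1$ and $n=2,3$ the answer is complete: a suitable weight exists if and only if the smooth target is diffeomorphic to a ball.

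**Keywords:** shape optimization, inverse problems, weighted Cheeger ratio, constant mean curvature, unimodality.

## 1. Motivation

A shape functional with a prescribed optimum and no other stationary point can serve as a test case for algorithms or as a geometrical penalty term. Désidéri and Zolésio (2005) obtained such functionals for planar arcs with fixed endpoints. Given a graph with a single nondegenerate maximum, they compute a weight and an exponent for which it is the only stationary graph of a weighted length-to-area ratio. Uniqueness rests on the convexity of length over the linear space of graphs. This argument is not available for closed shapes, which can move, fold, split or develop holes.

Here we treat closed shapes, with a weight that depends on all the coordinates and satisfies the growth condition (1) below. We prove that:

*(i)* every smooth target diffeomorphic to a ball is, for a suitable weight, the only stationary point of $P/V$ among all smooth shapes, and the same holds for $P^\alpha/V$ when $\alpha>1$ is close enough to $1$ (Theorem 5.1);

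*(ii)* in dimensions $2$ and $3$, no other smooth target can even be the only local minimizer of $P/V$ (Corollary 5.1).

A given hypersurface is known to be realizable as a *global minimizer* in several settings. Zhang (2017) does this for area in a nonzero homology class, by a conformal change of metric. Marshall-Stevens and Niu (2026) do it for the isoperimetric problem in a closed manifold, by a general change of metric. These constructions do not control the other stationary points. Classifications of *all* embedded stationary points, such as those of Alexandrov (1962) and Brendle (2013), use a symmetric or warped-product ambient space. We know of no earlier such result for a general prescribed target.

## 2. Variational problem and stationarity condition

Let $n\ge2$. A *shape* is the interior of a nonempty compact smooth $n$-dimensional submanifold with boundary of $\mathbb R^n$. It need not be connected. A *weight* is a function $\omega=e^\psi$ with $\psi\in C^\infty(\mathbb R^n)$. It is *confining* if
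$$\frac{x}{|x|}\cdot\nabla\psi(x)\longrightarrow+\infty\quad\text{as }|x|\to\infty. \tag{1}$$
Integrals written without a measure are taken with respect to $\omega\,dx$ or $\omega\,d\mathcal H^{n-1}$. For a shape $F$ with boundary $\Sigma$, set
$$\boxed{P(F)=\int_\Sigma 1,\qquad V(F)=\int_F1,\qquad \mathcal J_\alpha=\frac{P^\alpha}{V}} \tag{2}$$
and $\mathcal J=\mathcal J_1$. These quantities extend to the class $\mathcal F$ of bounded sets of finite perimeter and positive volume, identified up to null sets (Maggi, 2012).

Let $\nu$ be the outer normal and $H$ the sum of the principal curvatures, positive for balls. Put $H_\omega=H+\nu\cdot\nabla\psi$ and $\operatorname{div}_\omega X=\omega^{-1}\operatorname{div}(\omega X)$. The first variations of $V$ and $P$ along a smooth field $X$ are
$$\int_\Sigma X\cdot\nu=\int_F\operatorname{div}_\omega X,\qquad 
\int_\Sigma H_\omega\,X\cdot\nu=\int_\Sigma\big(\operatorname{div}_\omega X-\nu\cdot DX\,\nu\big). \tag{3}$$
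The second identity holds on each component of $\Sigma$. Thus $F$ is *stationary* for $\mathcal J_\alpha$ iff, for some constant $c$,
$$\boxed{H_\omega=c\ \text{ on }\Sigma,\qquad P(F)=\alpha\,c\,V(F).} \tag{4}$$

A shape $F$ is a *local minimizer* if $\mathcal J(F)\le\mathcal J(F')$ for all shapes $F'$ that agree with $F$ outside some fixed neighbourhood of $\Sigma$. Local minimizers are stationary.

We shall often use the following *comparison principle*. If two shapes $F_1\subset F_2$ share a boundary point, then $H_\omega(F_2)\le H_\omega(F_1)$ at that point.

**Lemma 2.1** *Let $Y$ be a smooth field with $\operatorname{div}_\omega Y=1$.*

*(a) If $F$ satisfies (4), then*
$$\int_\Sigma\nu\cdot DY\nu=\int_\Sigma(1-c\,Y\cdot\nu)=\Big(1-\frac1\alpha\Big)P(F). \tag{5}$$

*(b) Let $\Omega$ be a shape with connected boundary and let $k>0$. If $kY=\nu$ on $\partial\Omega$ and $k|Y|<1$ elsewhere, then $\mathcal J\ge k$ on $\mathcal F$, with equality exactly at $\Omega$.*

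*Proof.* By (3), both integrals in (5) equal $P-cV$. For (b), the divergence theorem gives $kV(F)=\int_{\partial^*F}kY\cdot\nu\le P(F)$, with equality for $F=\Omega$. Equality forces $\mathbf 1_F$ to be constant on each side of $\partial\Omega$, so that $F=\Omega$. ■

## 3. Minimizers and necessary conditions for unimodality

In this section $\alpha=1$, $n\le7$, and $\omega$ is confining. We write $E_c=P-cV$.

### 3.1. Existence and regularity

Given $\bar c>0$, condition (1) gives $\operatorname{div}_\omega(x/|x|)\ge\bar c+1$ outside a ball. For large $R$, the divergence theorem on $F\setminus B_R$ yields
$$E_c(F\cap B_R)\le E_c(F)-V(F\setminus B_R)\qquad(0\le c\le\bar c). \tag{6}$$
Minimizing sequences for $E_c$ or $\mathcal J$ can therefore be taken in a fixed ball, even when the sets must contain a given bounded set. For $\mathcal J$, the isoperimetric inequality keeps their volume away from zero. Hence $\mathcal J$ attains its minimum on $\mathcal F$, and $E_c$ attains its minimum among the sets containing a given bounded open set.

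We use the following regularity theorem (Tamanini, 1984; Morgan, 2003). If $n\le7$ and a set minimizes $E_c$ under compactly supported modifications in an open region, then its boundary in that region is a smooth hypersurface with $H_\omega=c$. In particular, every minimizer of $\mathcal J$ on $\mathcal F$ is a shape.

Assume from now on that $\Omega$ is the only local minimizer of $\mathcal J$, and let $c=\mathcal J(\Omega)$. Then $\Omega$ is the only minimizer on $\mathcal F$. It is connected, since otherwise one of its components would also minimize. Its exterior $D=\mathbb R^n\setminus\overline\Omega$ is connected, since filling a bounded component of $D$ lowers $\mathcal J$. Thus $\partial\Omega$ is connected.

### 3.2. Construction of a second local minimizer

Let $n\ge3$, and suppose that $D$ has a connected double cover $\pi:\widetilde D\to D$. We shall span $\Omega$ by a minimal film and thicken the film into another local minimizer. The use of a cover to produce the film follows Eichmair, Galloway and Pollack (2013); see also Meeks, Simon and Yau (1982).

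*The film.* Lift the metric and the weight to $\widetilde D$. For large $R$ the simply connected set $\{|x|>R\}$ has two lifts $D_1,D_2$. Minimize the weighted perimeter in $\widetilde D$ among the sets that coincide with $D_1$ above $\{|x|>R+1\}$. A minimizer exists by the direct method.

Apply the truncation (6), with $c=0$, to this set in $D_2$ and to its complement in $D_1$. We may then assume that it coincides with $D_1$ above $\{|x|>R\}$, so the constraint is inactive. Its boundary $\Gamma$ is a smooth, relatively closed hypersurface of $\widetilde D$ with $H_\omega=0$. It is nonempty because $\widetilde D$ is connected.

The set $T=\overline\Omega\cup\pi(\Gamma)$ is compact. Let $d=\operatorname{dist}(\cdot,T)$. We claim that, in the sense of distributions,
$$\operatorname{div}_\omega\nabla d\le c+Cd\qquad\text{on }\{0<d<1\}. \tag{7}$$
Since $d$ is locally semiconcave there, it suffices to check (7) at a point $x$ where $d$ is twice differentiable. Its nearest point $x_0\in T$ lies on a smooth piece of hypersurface contained in $T$, with normal $\nu=\nabla d(x)$ at $x_0$ and $|H_\omega|\le c$. The height above this piece, measured in the fixed direction $\nu$, touches $d$ from above at $x$. Its Laplacian at $x$ is $H(x_0)$. As $|\nabla\psi(x)-\nabla\psi(x_0)|\le Cd$, (7) follows.

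*An energy gap.* Let $\mathcal F_T$ consist of the sets in $\mathcal F$ that contain a neighbourhood of $T$, and let $c'=\inf_{\mathcal F_T}\mathcal J$. Take a minimizing sequence $F_i$ in a fixed ball. We show that $c'>c$.

Otherwise $F_i\to\Omega$ in $L^1$ and $P(F_i)\to P(\Omega)$. Choose a small cylinder $O\Subset D$ across which a piece of $\pi(\Gamma)$ is a graph. The volume of $F_i$ in $O$ tends to zero, and so does its perimeter in $O$, by lower semicontinuity near $\partial\Omega$. But almost every axial segment of $O$ meets $F_i$ in positive length, so it either lies in $F_i$ or contains a jump of $\mathbf 1_{F_i}$. Integrating over the base of $O$ gives a contradiction.

*Thickening.* Fix $r\in(0,1/3)$ with $c+3Cr\le c'$. Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $[0,r]$ and to $0$ on $[2r,\infty)$. Let $u$ be a mollification of $\mathbf 1_{F_i}$, fine enough to equal $1$ near $T$. Testing (7) with $v=(1-u)\varphi(d)$ gives
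$$\int(1-u)|\varphi'(d)|\le\int\varphi(d)|\nabla u|+c'\int v.$$
The function $w=u+v$ satisfies $|\nabla w|\le(1-\varphi(d))|\nabla u|+(1-u)|\varphi'(d)|$. Hence
$$\int\big(|\nabla w|-c'w\big)\le\int\big(|\nabla u|-c'u\big).$$
Moreover $0\le w\le1$, and $w=1$ on $\{d<r\}$.

Let $G$ minimize $E_{c'}$ among the sets containing $\{d<r\}$. By the coarea formula, the left-hand side above is at least $E_{c'}(G)$. Removing the mollification gives $E_{c'}(G)\le E_{c'}(F_i)\to0$. Since $E_{c'}\ge0$ on $\mathcal F_T$, the set $G$ minimizes both $E_{c'}$ and $\mathcal J$ on $\mathcal F_T$. Its boundary stays away from $T$, so $G$ is a shape and a local minimizer.

As $\mathcal J(G)=c'>c$, this contradicts the assumption on $\Omega$. Nonzero classes in $H^1(D;\mathbb Z_2)$ correspond to connected double covers, so we have proved:

**Theorem 3.1** *Let $2\le n\le7$ and let $\omega$ be confining. If $\Omega$ is the only local minimizer of $\mathcal J$, then $\partial\Omega$ is connected. If in addition $n\ge3$, then $H^1(\mathbb R^n\setminus\overline\Omega;\mathbb Z_2)=0$.*

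## 4. Reference case, $\omega\equiv1$

For $\omega\equiv1$ and $\alpha<n/(n-1)$ there is no stationary shape. This can be seen in two ways, and both will be used below.

First, the field $Y=x/n$ has $\nu\cdot DY\nu=1/n$, which contradicts (5).

Second, one can sweep a shape with $H=c$ by its inner normals, as in Heintze and Karcher (1978) and Montiel and Ros (1991). This gives
$$cV\le cP\int_0^{(n-1)/c}\Big(1-\frac{cr}{n-1}\Big)^{n-1}dr=\frac{n-1}{n}P,$$
which contradicts (4).

For our weight, the first argument will apply to the part of a competitor lying deep inside the target. The second will apply to the parts of the competitor that are thin. Any thick part elsewhere will force the competitor to contain the whole target.

## 5. General case; inverse problem

**Definition 5.1** (*Admissible target*) *A shape $\Omega$ is admissible if $\overline\Omega$ is diffeomorphic to a closed ball.*

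### 5.1. Construction of the weight

Let $\Omega$ be admissible, with $0\in\Omega$.

*Level sets.* We use two facts from Hirsch (1976, Chapter 8). Two orientation-preserving embeddings of a closed $n$-ball in a connected open subset of $\mathbb R^n$ differ by a compactly supported diffeomorphism of that subset. Two equally oriented two-sided collars of a compact hypersurface agree near it, after a diffeomorphism supported nearby.

Apply the first fact in $\Omega$ and in $\mathbb R^n$, and then apply the second. We obtain a diffeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity near $0$ and near infinity, such that $f=|\Phi|-1$ has these properties: $\Omega=\{f<0\}$, and $f$ is the signed distance to $\partial\Omega$ on $\{|f|\le7\eta\}$ for some $\eta\in(0,1/7)$.

We call $\{|f|\le6\eta\}$ the *collar*, and set
$$\Omega_t=\{f<t\},\qquad S_t=\partial\Omega_t,\qquad N=\frac{\nabla f}{|\nabla f|},\qquad Z=\frac{\nabla f}{|\nabla f|^2}.$$
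For a unit vector $\nu$ we write $s=\nu\cdot N$. Fix $m\ge1$ with $1/m\le|\nabla f|\le m$. Fix $C_0\ge1$ with $|DZ|\le C_0$ outside a small ball about $0$ in which $f=|x|-1$. Inside that ball $DZ\ge0$. In the collar $DZ=\nabla^2f$ annihilates $N$, so
$$|\nu\cdot DZ\,\nu|\le C_0(1-s^2)\le2C_0(1-s). \tag{8}$$

Integrating along the trajectories of $Z$, define $\theta$ on $\mathbb R^n\setminus\{0\}$ by
$$\operatorname{div}(e^\theta Z)=0,\qquad \theta=-(n-1)\log|x|\ \text{ near }0.$$
Near infinity, $\theta+(n-1)\log|x|$ is homogeneous of degree zero. Hence $\nabla\theta$ and $\nabla^2\theta$ are bounded away from the origin.

*Profile.* The weight depends on two large parameters. The first, $\lambda$, satisfies $e^{\lambda\eta}\ge16m^2$ and is fixed in (14). It plays the convexifying role familiar from Carleman weights (Hörmander, 1963). The second, $k$, is chosen last. All statements below are for sufficiently large $k$. The letter $C$ denotes constants that may depend on $\lambda$, but not on $k$, $\alpha$ or the competing shape.

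Let $\sigma$ be smooth, odd and nondecreasing, with $\sigma'(0)>0$ and $\sigma=1$ on $[\eta,\infty)$. Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,3\eta]$ and $\chi=0$ on $[4\eta,\infty)$. Put
$$M=6n,\quad g(t)=\lambda\int_0^t\sigma(u)\,k^{-M\chi(u)}du,\quad j=ke^g,\quad K=j(-1),\quad \ell=k^{-1/6}.$$
Then $g$ is even and convex, $|g'|\le\lambda$, $|g''|\le C\log k$, and $k\le K\le Ck$. Also $g'=\lambda$ on $[4\eta,\infty)$. Since $\ell\log k\to0$,
$$\begin{aligned}
&|g|+|g'|+|g''|\le Ck^{-M}&&\text{on }[-3\eta,3\eta],\\
&\lambda k^{-M}\le g'(t)\le g'(t+2\ell)\le2g'(t)&&\text{for }t\ge\eta.
\end{aligned} \tag{9}$$

We take $y=1/j$, except for a regularization in the *core* $r:=1+t\le2n/K$. There we set
$$y(t)=K^{-1}\beta(Kr)\,e^{\lambda r\zeta(Kr)}.$$
Here $\beta$ and $\zeta$ are smooth nondecreasing functions depending only on $n$. We require $\beta'\le1/n$, $\beta(v)=v/n$ on $[0,1]$ and $\beta=1$ on $[2n,\infty)$. We require $\zeta=0$ near $0$ and $\zeta=1$ on $[1,\infty)$. The function $y$ is smooth, $y'$ has the sign of $-t$, and
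$$|y'|/y\ge\lambda\qquad\text{for }|t|\ge4\eta. \tag{10}$$

Finally, define
$$\boxed{W(t)=\exp\int_0^t\frac{du}{y(u)},\qquad \omega=e^\theta\,W'(f),\qquad Y=y(f)\,Z.} \tag{11}$$
Near the origin, $\omega$ is constant and $Y=x/n$, so both are smooth. Since $\omega Y=W(f)e^\theta Z$, we have $\operatorname{div}_\omega Y=1$ and $V(\Omega_t)=|\mathbb S^{n-1}|\,W(t)$. Moreover,
$$\nabla\psi=h(f)\nabla f+\nabla\theta,\qquad h:=\frac{W''}{W'}=\frac{1-y'}{y},\qquad \nu\cdot DY\nu=y's^2+y\,\nu\cdot DZ\,\nu. \tag{12}$$
Outside the core $h=j+g'$. In particular, $\omega$ is confining.

In the collar $k|Y|=e^{-g(f)}$, and elsewhere $k|Y|\le me^{-2\lambda\eta}<1$. By Lemma 2.1, $\mathcal J\ge k$ on $\mathcal F$, with equality only at $\Omega$. The main result is that this construction leaves no other stationary shape.

**Theorem 5.1** (*Solution of the inverse problem*) *Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be admissible. There is $\alpha_0=\alpha_0(\Omega)>1$ such that, for each $\alpha\in[1,\alpha_0]$, some confining weight makes $\Omega$ the one and only stationary shape of $\mathcal J_\alpha$. For $\alpha=1$, the same weight makes $\Omega$ the unique minimizer on $\mathcal F$.*

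The proof occupies Sections 5.2 to 5.6.

### 5.2. Estimates and choice of constants

Let $U=\{f\ge-1+1/\lambda\}$.

**Lemma 5.1** *(a) On $U$ we have $|\nabla\psi-j(f)\nabla f|\le C$, $|\nabla^2\psi|\le Cj(f)$ and $|DY|\le C/k$.*

*(b) On $\{f\le\eta\}$ we have $|\nabla\psi|\le C_1K$ and $|\nabla^2\psi|\le C_1K^2$, where $C_1\ge1$ depends only on $n$ and $m$.*

*(c) The weighted mean curvature of $S_t$ lies between $1/(3my(t))$ and $2m/y(t)$. In the collar it equals $h(t)$.*

*Proof.* Outside the core,
$$\nabla^2\psi=(jg'+g'')\nabla f\otimes\nabla f+h\nabla^2f+\nabla^2\theta.$$
Together with (12), this gives (a). It also gives (b) outside the core. Indeed, there $j\le K$, the terms that are singular at the origin are explicit powers of $1/|x|\le K/(2n)$, and the terms with a factor depending on $\lambda$ are of lower order in $K$.

In the core $\psi$ is radial, and $K^{-1}\partial_r\psi$ is a fixed smooth function of $(Kr,\lambda/K)\in[0,2n]\times[0,1]$ that vanishes for small $Kr$. This completes (b).

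The curvature in (c) is $\operatorname{div}_\omega N=h|\nabla f|+Z\cdot\nabla|\nabla f|$. The last term is bounded, and it vanishes in the collar. The claim follows from $y\le1/k$ and $-C/k\le y'\le1/n+C/k$. ■

Choose $\varepsilon,\delta\in(0,1/4)$, depending only on $n$, with
$$e^{8n^2\varepsilon}(1-e^{-4n})\le1-2\delta. \tag{13}$$
Then fix, in this order,
$$L_1=C_1/\varepsilon,\qquad L=8mL_1,\qquad \Lambda=4C_0L,\qquad \lambda\ge\max\{\Lambda^2m^2,\ \eta^{-1}\log(16m^2)\}. \tag{14}$$

### 5.3. Comparison and sign conditions

From here on,
$$1\le\alpha\le1+k^{-M-2},$$
and $F$ is a shape satisfying (4), with boundary $\Sigma$ and perimeter $P$. Since $\mathcal J\ge k$, we have $c\ge k/\alpha$. Let
$$t_+=\max_{\overline F}f,\qquad t_-=\min_{\mathbb R^n\setminus F}f.$$

**Lemma 5.2** *(a) We have $cy(t_+)\ge1/(3m)$. If $|t_+|\le6\eta$, then $c\ge h(t_+)$.*

*(b) If $0\in F$, then $cy(t_-)\le2m$. If also $|t_-|\le6\eta$, then $c\le h(t_-)$.*

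*(c) If $S_t\subset F$ for some $t>-1$, then $\overline{\Omega_t}\subset F$.*

*Proof.* For (a) and (b), apply the comparison principle and Lemma 5.1(c) to $F\subset\Omega_{t_+}$ and to $\Omega_{t_-}\subset F$.

If (c) failed, $\overline{\Omega_t}\setminus F$ would be the closure of a shape with $H_\omega=-c<0$. At the maximum of $f$ on this set, comparison with a level set gives $H_\omega>0$, a contradiction. ■

By (a), and because $K\le Ck$, we have $j(f)\le Cc$ on $\overline F$. Hence
$$|\nabla^2\psi|\le Cc\le\varepsilon c^2\qquad\text{on }\overline F\cap U. \tag{15}$$

We combine the two integrands of (5) into
$$Q_\pm=\pm\,\nu\cdot DY\nu+\Lambda\Big(\frac1c-Y\cdot\nu\Big).$$
Since $c>\Lambda$, (5) implies
$$\boxed{\int_\Sigma Q_-\le0,\qquad \int_\Sigma Q_+\le2k^{-M-2}P.} \tag{16}$$

**Lemma 5.3** *At a point where $f=t$, let $Q=Q_+$ if $t<0$ and $Q=Q_-$ if $t>0$. For every unit vector $\nu$:*

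*(a) if $|t|\ge4\eta$ and $cy(t)\le L$, then $Q\ge1/c$;*

*(b) if $\eta\le|t|\le6\eta$ and $\log(cy(t))\le|g'(t)|/(8\lambda)$, then $Q\ge k^{-M-1}/C$.*

*Proof.* By continuity we may ignore the origin. Put $p=|y'|/y$ and $q=1/(cy)$. In case (a), (10), (12) and (14) give
$$\frac Qy\ge\lambda s^2-C_0+\Lambda q-\Lambda m|s|\ge\Lambda q-C_0-\frac{\Lambda^2m^2}{4\lambda}\ge\Lambda q-2C_0\ge\frac{\Lambda q}2.$$
Thus $Q\ge\Lambda/(2c)$.

In case (b), $p=|g'|$, and (8) gives
$$\frac Qy\ge ps^2+\frac\Lambda2(1-s)-\Lambda(1-q).$$
Distinguishing $s\ge1/2$ from $s<1/2$, the first two terms add up to at least $\frac14\min(p,\Lambda)\ge\Lambda p/(4\lambda)$. Also $1-q\le\log(cy)\le p/(8\lambda)$. Hence $Q\ge y\Lambda p/(8\lambda)$, and (9) completes the proof. ■

### 5.4. Exclusion of the case $c>j(2\eta)$

Assume in this subsection that $c>j(2\eta)$. Define $\tau>2\eta$ by $j(\tau)=c$.

**Lemma 5.4** *The shape $F$ does not contain $\overline\Omega$.*

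*Proof.* Otherwise $t_->0$, and $f\ge t_-$ on $\Sigma$. If $t_->6\eta$, Lemma 5.2(b) gives $cy\le2m\le L$ on $\Sigma$.

If $t_-\le6\eta$, it gives $c\le h(t_-)$. On $[0,\eta]$ we have $h\le j(\eta)+\lambda k^{-M}<j(2\eta)$, so $t_->\eta$. For $t\ge t_-$,
$$cy(t)\le cy(t_-)\le1+g'(t_-)/k\le1+g'(t)/k.$$

In both cases Lemma 5.3 gives $Q_->0$ on all of $\Sigma$, contrary to (16). ■

We now distinguish three ranges of $c$ and attach a level $t_*$ to each.

| Range | Condition | $t_*$ |
|---|---|---|
| I | $2\eta<\tau\le5\eta$ | $-\tau+\ell$ |
| II | $\tau>5\eta$ and $c<L_1K$ | $-\min(\tau,1)+\lambda^{-1}\log(4m)$ |
| III | $c\ge L_1K$ | $-1$ |

In ranges I and II we have $c\le Ck$, and a fixed neighbourhood of $\{f\ge t_*\}$ lies in $U$. In range II,
$$t_*\le-\tfrac92\eta,\qquad j(t_*)=\frac{\min(c,K)}{4m}. \tag{17}$$

**Lemma 5.5** *The shape $F$ contains no closed ball of radius $\rho=4n/c$ with centre in $\{f\ge t_*\}$.*

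*Proof.* Suppose it does. We move the ball, with centre $z$ and radius $r\ge\rho$ depending on time. If it touches $\Sigma$ for the first time at $x=z+r\nu$, then $\nu$ is the outer normal of $F$ at $x$, and
$$\nu\cdot\dot z+\dot r\ge0,\qquad c\le\frac{n-1}{r}+\nu\cdot\nabla\psi(x). \tag{18}$$
The second inequality is the comparison principle. Note that $(n-1)/r<c/4$. The ball stays in $F$ during any motion for which (18) is impossible.

*Descent.* Let $r=\rho$ and $\dot z=-N(z)$, with the ball in $U$. At a first contact $\nu\cdot N(z)\le0$. Lemma 5.1(a) and (15) then give $\nu\cdot\nabla\psi(x)\le C+C\rho c\le C$, which contradicts (18). We may therefore assume that $f(z)=t_*$ in range I, and that $t_*\le f(z)\le0$ in ranges II and III.

*Ranges II and III.* Within distance $\rho$ of the connected set $\{t_*\le f\le0\}$ we have $|\nabla\psi|\le c/2$. This follows from (17) and Lemma 5.1(a) in range II, and from Lemma 5.1(b) in range III. So the centre can be moved anywhere in this set, and $S_0\subset F$. By Lemma 5.2(c), this contradicts Lemma 5.4.

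*Range I.* We make two further motions, in which $r\le k^{-1/2}$ and $f(z)$ decreases in total by at most $2k^{-1/2}+k^{-1/5}$. Since these quantities are $o(\ell)$, the balls remain in $\{-\tau\le f\le0\}$, where $j\le c$. Consequently,
$$\nu\cdot\nabla\psi(x)\le c\max\{\nu\cdot N(z),0\}+Ck^{1/2}.$$

First take $\dot z=-N(z)$ and $\dot r=1/2$, until $r=k^{-1/2}$. A first contact would have $\nu\cdot N(z)\le1/2$, so that $c\le c/4+c/2+Ck^{1/2}$. This is false.

Next keep $r=k^{-1/2}$. In unit time, move the projection of $z$ on $\partial\Omega$ to any chosen point of $\partial\Omega$, while lowering $f(z)$ at the rate $k^{-1/5}$. This can be done with $|\dot z|\le C$. At a first contact $(\nu-N(z))\cdot\dot z\ge k^{-1/5}$, and hence $\nu\cdot N(z)\le1-k^{-2/5}/C$. Then (18) gives $ck^{-2/5}\le Ck^{1/2}$. This is false because $c\ge k$.

The final centres cover a level set $S_t$ with $-\tau<t<0$. By Lemma 5.2(c), $t_->t$. Since $h\le j<c$ on $(-\tau,0]$, Lemma 5.2(b) forces $t_->0$. This again contradicts Lemma 5.4. ■

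**Lemma 5.6** *No stationary shape has $c>j(2\eta)$.*

*Proof.* Set $a(t)=\int_{\Sigma\cap\{f\ge t\}}1$, and let $t\ge t_*$.

By Lemma 5.5, a point $z\in F\cap\{f\ge t\}$ is at a distance $r\le\rho$ from $\Sigma$. Write $z=x-r\nu(x)$, with $x\in\Sigma$ a nearest point. Then $f(x)\ge t-m\rho$, and the principal curvatures at $x$ satisfy $r\kappa_i\le1$. The Jacobian of $(x,r)\mapsto z$ is therefore
$$\prod_i(1-r\kappa_i)\le e^{-rH(x)}.$$
On the segment $[x,z]$ we have $|\nabla^2\psi|\le\varepsilon c^2$, by (15) and, in range III, Lemma 5.1(b). Hence $\psi(z)\le\psi(x)-r\,\nu\cdot\nabla\psi(x)+8n^2\varepsilon$. The area formula, the equation $H_\omega=c$ and (13) now give
$$c\,V(F\cap\{f\ge t\})\le e^{8n^2\varepsilon}a(t-m\rho)\int_0^\rho ce^{-cr}dr\le(1-2\delta)\,a(t-m\rho). \tag{19}$$

In range III, take $t=-1$. This gives $P/\alpha\le(1-2\delta)P$, a contradiction.

Consider ranges I and II, and put $\mu=k^{-1/2}$. Let $u$ be a smooth function, equal to $0$ below $t$ and to $1$ above $t+\mu$, with $0\le u'\le2/\mu$. The identities (3) with $X=u(f)Y$ give
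$$\int_\Sigma\Big(u\,(1-\nu\cdot DY\nu)+u'y\,(1-s^2)\Big)=c\int_F(u+u'y).$$
We have $u'y\le2\mu$ and $m\rho\le\mu$. By Lemma 5.1(a) and (19),
$$(1-C/k)\,a(t+\mu)\le(1+2\mu)(1-2\delta)\,a(t-\mu).$$
Thus $a(t+\mu)\le(1-\delta)a(t-\mu)$ for all $t\ge t_*$. Since $\ell/\mu=k^{1/3}$, iteration yields
$$a(t_*+\ell)\le e^{-k^{1/4}}P. \tag{20}$$

We next check that Lemma 5.3 applies at every level $t\le t_*+\ell$. In range II, (17) gives $t\le-4\eta$ and $cy(t)\le4me^{\lambda\ell}L_1\le L$. In range I, we have $cy(t)\le1$ for $t\le-\tau$. For $-\tau\le t\le-\tau+2\ell$, (9) gives
$$\log(cy(t))=g(\tau)-g(|t|)\le4\ell\,|g'(t)|\le|g'(t)|/(8\lambda).$$

So $Q_+\ge k^{-M-1}/C$ on $\{f\le t_*+\ell\}$. Elsewhere $Q_+\ge-C$. By (20),
$$\int_\Sigma Q_+\ge\Big(k^{-M-1}/C-Ce^{-k^{1/4}}\Big)P>2k^{-M-2}P,$$
contrary to (16). ■

### 5.5. The case $c\le j(2\eta)$

Here we use the smallness of $g$ near $0$.

**Lemma 5.7** *If $c\le j(2\eta)$, then $F=\Omega_t$ for some $t$ with $|t|\le\frac52\eta$.*

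*Proof.* *Location of the top.* Outside the collar, $1/(3my)\ge ke^{2\lambda\eta}/(3m)>c$. For $\frac52\eta\le|t|\le6\eta$, (9) gives
$$h(t)-c\ge k\big(g(|t|)-g(|t|-\ell)\big)-g'(|t|)\ge\big(\tfrac12k\ell-1\big)g'(|t|)>0.$$
By Lemma 5.2(a), $|t_+|\le\frac52\eta$.

*Smallness of the tilt.* Using $F\subset\Omega_{t_+}$ and $W=yW'\le W'/k$, we obtain
$$\int_\Sigma(1-kY\cdot\nu)=(\alpha c-k)V(F)\le Ck^{-M}W'(t_+).$$
The integrand is nonnegative everywhere. In the collar it equals $1-e^{-g}s\ge|\nu-N|^2/4$.

On the layer $\{t_+-2/k\le f\le t_+\}$ we have $0<h\le2k$. So $\omega$ is comparable to $W'(t_+)$ there, with constants independent of $k$. Therefore
$$\int_{\Sigma\cap\{f\ge t_+-2/k\}}|\nu-N|^2\,d\mathcal H^{n-1}\le Ck^{-M}. \tag{21}$$

Let $\Sigma_0=\Sigma\cap\{f\ge t_+-1/k\}$. Fix $x\in\Sigma_0$, and put $e=N(x)$ and $r=k^{-2}$. Let $A_r$ be the area of a flat $(n-1)$-disc of radius $r$. Almost every line parallel to $e$ enters and leaves $F$ alternately, so
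$$\int_{\Sigma\cap B_r(x)}\nu\cdot e\,d\mathcal H^{n-1}\le A_r.$$
In this ball $1-\nu\cdot e\le|\nu-N|^2+Cr^2$. With (21), this gives
$$\mathcal H^{n-1}(\Sigma\cap B_r(x))\le(1+C/k)A_r.$$
Also $r|H|\le r(c+|\nabla\psi|)\le C/k$ on $\Sigma\cap B_r(x)$.

We apply Allard's theorem in the following form (Allard, 1972; Simon, 1983, Theorem 24.2). There is $\gamma=\gamma(n)>0$ such that, if a closed embedded hypersurface through $x$ has area at most $(1+\gamma)A_r$ in $B_r(x)$, and $r|H|\le\gamma$ there, then it is a graph in $B_{\gamma r}(x)$, on which
$$|\nu(x')-\nu(x)|\le C(n)\,(|x'-x|/r)^{1/2}.$$

It follows that $\Sigma\cap B_{k^{-6}}(x)$ has area at least $k^{-6(n-1)}/C$, and that $\nu-N$ oscillates on it by at most $Ck^{-2}$. Since $M=6n$, (21) implies
$$|\nu-N|\le Ck^{-2}\qquad\text{on }\Sigma_0. \tag{22}$$

*The top is a graph.* By (22), the normal projection onto $\partial\Omega$ is a local diffeomorphism at each point of $\Sigma_0$. Start at a point of $\Sigma$ where $f=t_+$, and lift a path in $\partial\Omega$ of length at most $C$. Along the lift, $f$ changes by at most $Ck^{-2}<1/k$. The lift therefore stays in $\Sigma_0$ and continues to the end of the path. So every normal segment of the collar meets $\Sigma_0$.

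Such a segment meets $\Sigma_0$ only once, because by (22) every intersection is a transversal exit from $F$. Thus $\Sigma_0$ is a component of $\Sigma$. It is a graph over all of $\partial\Omega$, with slope and oscillation at most $Ck^{-2}$.

*The graph is a level set.* Let $\bar t$ be the weighted mean of $f$ on $\Sigma_0$. The second identity in (3), on $\Sigma_0$ with $X=(f-\bar t)N$, reads
$$\int_{\Sigma_0}\Big(1-s^2+(f-\bar t)\big(h(f)-cs-\nu\cdot\nabla^2f\,\nu\big)\Big)=0.$$
Here $1-s^2=|\nabla^\Sigma f|^2$. Write
$$h(f)-cs=\big(h(f)-h(\bar t)\big)+\big(h(\bar t)-c\big)+c(1-s).$$
The middle term contributes zero. We have $|f-\bar t|\le Ck^{-2}$ and $1-s\le1-s^2$ on $\Sigma_0$, and $|h'|\le Ck^{1-M}$ on $[-3\eta,3\eta]$. With (8), we obtain
$$(1-C/k)\int_{\Sigma_0}|\nabla^\Sigma f|^2\le Ck^{1-M}\int_{\Sigma_0}(f-\bar t)^2.$$

The Poincaré constant of $\Sigma_0$ is bounded independently of $k$. Indeed, $\Sigma_0$ is uniformly bi-Lipschitz to the connected manifold $\partial\Omega$, and $\max\omega/\min\omega\le C$ on it. Hence $f$ is constant on $\Sigma_0$, that is, $\Sigma_0=S_{t_+}$.

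The level sets just below $S_{t_+}$ lie in $F$, so Lemma 5.2(c) gives $F=\Omega_{t_+}$. ■

### 5.6. Uniqueness and unimodality

*Proof of Theorem 5.1.* By Lemmas 5.6 and 5.7, only the shapes $\Omega_t$ with $|t|\le3\eta$ can be stationary. They have $H_\omega=h(t)$ and $P/V=1/y(t)$. Condition (4) therefore becomes $y'(t)=1-1/\alpha$, or
$$\sigma(t)e^{-g(t)}=-\lambda^{-1}k^{M+1}(1-1/\alpha).$$
The right-hand side lies in $[-1/k,0]$. Since $\sigma$ is monotone with $\sigma'(0)>0$, (9) shows that there is exactly one solution $t_\alpha$ in $[-3\eta,3\eta]$, and that $|t_\alpha|\le C/k$.

Thus $\Omega_{t_\alpha}$ is the only stationary shape. As $t_1=0$, the theorem is proved for $\alpha=1$.

For $\alpha>1$ we compensate for the shift. Fix $\xi\in C_c^\infty(-1,\infty)$ equal to $1$ on $[-7\eta,7\eta]$, and let $f_b=f+b\,\xi(f)$. For small $|b|$, the function $f_b$ has all the properties of $f$ that were used, relative to the target $\{f_b<0\}$ and the collar $\{|f_b|\le6\eta\}$. The function $\theta$ is replaced by $\theta+\log(1+b\,\xi'(f))$. All the constants, and the threshold for $k$, can thus be chosen uniformly in $b$.

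The number $t_\alpha$ depends only on the profile and on $\alpha$. So we may take $b=t_\alpha$, and the only stationary shape is then $\{f_b<t_\alpha\}=\Omega$. The theorem follows with $\alpha_0=1+k^{-M-2}$, for one sufficiently large $k$. ■

**Corollary 5.1** *Let $n\in\{2,3\}$. For a shape $\Omega$, the following are equivalent:*

1. *$\overline\Omega$ is diffeomorphic to a closed ball;*
2. *$\Omega$ is the only stationary shape of $P/V$ for some confining weight;*
3. *$\Omega$ is the only local minimizer of $P/V$ for some confining weight.*

*Proof.* Theorem 5.1 shows that 1 implies 2. A local minimizer exists by Section 3.1, so 2 implies 3.

Assume 3. By Theorem 3.1, $\partial\Omega$ is connected, which settles the case $n=2$. For $n=3$, Alexander duality and the Mayer–Vietoris sequence show that the genus of $\partial\Omega$ equals the dimension of $H^1(\mathbb R^3\setminus\overline\Omega;\mathbb Z_2)$. This is zero by Theorem 3.1. A smooth sphere in $\mathbb R^3$ bounds a smooth ball, by Alexander's theorem. ■

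## 6. Illustrative examples

Every smooth simple closed planar curve bounds an admissible target. This includes the cambered RAE2822 airfoil, once its contour is made smooth and its trailing edge is rounded. Désidéri and Zolésio (2005) had to symmetrize this profile because its lower surface does not satisfy their hypothesis. In three dimensions, every wing or wing-body bounded by a smooth sphere is admissible.

A flow-through nacelle is a solid torus, so Corollary 5.1 excludes it. The obstruction concerns unimodality only, as the following statement shows.

**Theorem 6.1** *Let $n\ge2$. Every shape $\Omega$ with connected boundary is the unique minimizer of $P/V$ on $\mathcal F$ for some confining weight.*

*Proof.* Let $d$ be smooth, compactly supported, and equal to the signed distance near $\partial\Omega$. Solve $\operatorname{div}(e^\theta\nabla d)=0$ near $\partial\Omega$. Take a smooth field $X_0$ equal to $e^\theta(1+d^3)\nabla d$ near $\partial\Omega$ and to $xe^{|x|^2}$ near infinity.

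Its divergence is positive near infinity, and near $\partial\Omega$ except on $\partial\Omega$ itself. It has positive integral over each of the connected sets $\Omega$ and $B_R\setminus\overline\Omega$, for large $R$. On a connected open set, every test function of zero integral is the divergence of a compactly supported field. We may therefore modify $X_0$ inside these two sets so that $\operatorname{div}X_0>0$ off $\partial\Omega$.

Put $X=e^{cd}X_0$. Then
$$\operatorname{div}X-c|X|=e^{cd}\big(\operatorname{div}X_0+c\,(\nabla d\cdot X_0-|X_0|)\big).$$
The inner parenthesis vanishes near $\partial\Omega$. Elsewhere it is bounded by a constant multiple of $\operatorname{div}X_0$. For small $c>0$ the whole expression is thus positive off $\partial\Omega$ and zero on it. The weight $\omega=\operatorname{div}X$ is positive and confining, and Lemma 2.1(b) applies to $Y=X/\omega$ with $k=c$. ■

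A nacelle can therefore be made the unique global optimum, but every confining weight that achieves this also creates a second local minimizer.

## 7. Conclusions

Every smooth target diffeomorphic to a ball is the only stationary shape of a weighted perimeter-to-volume ratio. For confining weights and exponent $1$, in two and three dimensions, these are the only smooth targets with that property.

For $n\ge4$ we have not characterized all such targets, and we do not know how large $\alpha_0$ can be. The weight (11) is obtained by quadratures once $f$ is chosen, but it varies over a very wide range, and no claim is made about its numerical conditioning.
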